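# ON THE BIAS OF DENSITY ESTIMATORS WITH DATA-DEPENDENT KERNELS

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction.

Let $X=(X_1,\dots,X_n)$ consist of independent observations with density $f$ on $R^d$. Yamato [16] proved that a kernel estimator with a nonrandom probability kernel is biased at every density. We extend this to kernels chosen from the data. For every $n$, every $f$ and every translation invariant bandwidth selector, the estimator is biased, provided that the kernel has an integrable radially nonincreasing majorant, or has finite entropy and a logarithmic moment. This follows from an explicit inequality for the bias, whose constant is best possible for even kernels on the line. If $\log^+f(X_1)$ and $(\log^-f(X_1))^{1/2}$ are integrable, the estimator is biased even when the whole kernel is chosen by an arbitrary translation invariant rule. When each observation has its own elliptical kernel there is a sharp threshold. Bandwidth matrices of stable rank at least 2 give a biased estimator at every density, whatever the rule. Below 2, and in particular on the line, we construct for large $n$ location and scale equivariant kernel estimators that are exactly unbiased on a location-scale family.

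Rosenblatt [12] introduced the estimator
$$f_n(y)=\frac1n\sum_{j=1}^n w(y-X_j),\tag{1.1}$$
and showed that no nonnegative estimator is unbiased for all continuous densities at once. Bickel and Lehmann [2] and Liu and Brown [9] gave general nonexistence theorems, again for large families. On the other hand, many parametric families admit unbiased density estimators; see Lumel'skii and Sapozhnikov [10].

Theorem 1 of Yamato [16] concerns each single density: if $w$ is a probability density, then $Ef_n\ne f$. Devroye and Penrod [6] and Devroye [5] later obtained asymptotic lower bounds for the expected $L_1$ error at each density. These results concern nonrandom kernels, for which $Ef_n=w*f$. That identity, and with it Yamato's Fourier proof, is lost when the bandwidth comes from cross-validation, a plug-in method or a rule of thumb.

Bandwidths that vary with the observation were proposed by Breiman, Meisel and Purcell [4] and Abramson [1], and were examined further by Terrell and Scott [15]. Sain and Scott [13] studied bandwidths that depend on $f$ and on the point of estimation and remove the bias at that point.

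We ask how far Yamato's theorem survives for the estimators
$$f_n(y)=\frac1n\sum_{j=1}^n w_j(y-X_j;X),\tag{1.2}$$
where each $w_j(z;x)$ is jointly Borel and is a probability density in $z$. We call $f_n$ *unbiased at* $f$ if $Ef_n=f$ almost everywhere. The kernel is *common* if $w_1=\dots=w_n=w$. A common kernel is *invariant* if
$$w(z;x+a)=w(z;x)\quad\text{for all }a\in R^d,\qquad x+a=(x_1+a,\dots,x_n+a).\tag{1.3}$$
The selectors named above give common invariant kernels.

One case is elementary. If the kernels have mean zero and $f$ has a finite mean, Jensen's inequality excludes unbiasedness. Without these assumptions the answer depends on the form of the estimator.

Section 2 treats common invariant kernels. Its main result, Theorem 1, contains Yamato's theorem. The argument is an entropy comparison in the spirit of Boltzmann's $H$-theorem. It uses the standard passage from exponential moments to relative entropy, as in Bobkov and Götze [3].

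Section 3 treats variable kernels. The trace condition appearing there is known from the theory of transience of random walks; see Peres, Popov and Sousi [11].

Section 4 constructs unbiased estimators. They show that the threshold of section 3 is exact, and that on the line neither "common" nor "invariant" can be omitted from section 2. The underlying mechanism, a random multiplier with negative mean logarithm, is familiar from Kesten [8].

The following notation is used throughout. We fix a finite Borel version of $f$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $X$. Given $(X,J)$, let $Z$ have density $w_J(\cdot;X)$. Then
$$Y=X_J+Z\quad\text{has density }Ef_n.\tag{1.4}$$
For a density $K$, we write $\zeta$ for a vector with density $K$, and $K_H$ for the density of $H\zeta$, where $H$ is an invertible matrix or a positive number.

## 2. Bias with a common kernel.

In this section $w$ is common and invariant, so that $(X,Z)$ is independent of $J$. Put
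$$U_j=\log f(X_j),\qquad V_j=\log f(X_j+Z)\in[-\infty,\infty).$$
Let $F(y)$ be the distribution function of the first coordinate of $X_1$, evaluated at the first coordinate of $y$. We measure the amount of smoothing by
$$\delta=E|F(Y)-F(X_J)|.$$

Always $\delta>0$. Indeed, the first coordinate of $Z$ is almost surely nonzero. So $F(Y)=F(X_J)$ forces the first coordinate of $X_J$ into one of the countably many maximal intervals on which its distribution function is constant. Each of these has probability zero.

We denote relative entropy by $D(Q\|P)$ and use the variational inequality
$$E_Q\Phi\le D(Q\|P)+\log E_Pe^{\Phi},\tag{2.1}$$
valid for measurable $\Phi$ bounded below.

LEMMA 1. *The sum $\sum_j(U_j-V_j)$ has integrable negative part, and*
$$E\sum_{j=1}^n(U_j-V_j)\ge3n\delta^2.$$
*If $w(z;x)$ is even in $z$, then 3 may be replaced by 6.*

PROOF. Let $p(x)=\prod_jf(x_j)$. The law $P$ of $(X,Z)$ has density $p(x)w(z;x)$. By (1.3), the law $Q$ of $(X+Z,Z)$ has density $p(x-z)w(z;x)$. At the point $(X+Z,Z)$, the logarithm of the ratio of the second density to the first is $\sum_j(U_j-V_j)$. Hence $E\exp\sum_j(V_j-U_j)\le1$, which gives the integrability, and
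$$E\sum_j(U_j-V_j)=D(Q\|P).$$

Let $s(z)$ be the sign of the first coordinate of $z$, and put
$$\Phi(x,z)=s(z)\sum_j\{F(x_j)-\tfrac12\}.$$
Monotonicity of $F$ gives $E_Q\Phi-E_P\Phi=n\delta$. The variables $F(X_j)$ are independent and uniform on $[0,1]$, and $\cosh$ is even. Thus for $\lambda>0$,
$$E_P\cosh\lambda\Phi=\left(\frac{\sinh(\lambda/2)}{\lambda/2}\right)^n\le e^{n\lambda^2/24}.\tag{2.2}$$
Jensen's inequality and the inequality of the arithmetic and geometric means give
$$e^{-\lambda E_P\Phi}E_Pe^{\lambda\Phi}\le E_Pe^{-\lambda\Phi}\,E_Pe^{\lambda\Phi}\le(E_P\cosh\lambda\Phi)^2\le e^{n\lambda^2/12}.$$
By (2.1), $D(Q\|P)\ge n(\lambda\delta-\lambda^2/12)$. Take $\lambda=6\delta$.

If $w$ is even, $s(Z)$ is a fair sign independent of $X$. Then $E_P\Phi=0$, and (2.2) bounds $E_Pe^{\lambda\Phi}$ directly. Hence $D(Q\|P)\ge n(\lambda\delta-\lambda^2/24)$, and we take $\lambda=12\delta$. ∎

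Unbiasedness would make $U_J$ and $V_J$ equal in law. This does not yet contradict the lemma, because $\log f(X_1)$ need not be integrable. We overcome the difficulty by a maximal inequality.

Call a countable family $\mathcal K$ of probability densities *regular* if the operator
$$\mathcal Mg(y)=\sup_{k\in\mathcal K}\int g(y+z)k(z)\,dz$$
satisfies $\|\mathcal Mg\|_2\le C\|g\|_2$ for some $C$ and all $g\ge0$. A family with one member is always regular. Put
$$\beta(t)=\int_{\{f>t\}}(f-Ef_n),\qquad t>0.$$

THEOREM 1. *Let $n\ge1$, let $f$ be any density, and let the kernel be common and invariant. Suppose that for some regular family $\mathcal K$,*
$$E\inf_{k\in\mathcal K}D\big(w(\cdot;X)\,\|\,k\big)<\infty.\tag{2.3}$$
*Then the following integral exists in $(-\infty,\infty]$ and satisfies*
$$\int_0^\infty\beta(t)\,\frac{dt}t\ \ge\ 3\delta^2>0.\tag{2.4}$$
*In particular, $f_n$ is biased at $f$. For even kernels 3 may be replaced by 6, and for $d=1$ no larger constant is possible.*

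PROOF. Put $g=\sqrt f$ and $r_j(z)=g(X_j+z)/g(X_j)$. For each $k\in\mathcal K$, (2.1) gives
$$\int\log(1+r_j(z))\,w(z;X)\,dz\le D(w(\cdot;X)\|k)+\log\Big(1+\int r_jk\Big).$$
The last term is at most $\mathcal Mg(X_j)/g(X_j)$, and
$$E\,\frac{\mathcal Mg(X_j)}{g(X_j)}=\int g\,\mathcal Mg\le C.$$
We take the infimum over $k$ and then expectations. Since $(V_j-U_j)^+\le2\log(1+r_j(Z))$, we obtain
$$E(V_j-U_j)^+<\infty\qquad(j=1,\dots,n).\tag{2.5}$$

Next,
$$U_J-V_J=\int_{-\infty}^\infty\big(1_{\{U_J>u\}}-1_{\{V_J>u\}}\big)\,du.$$
By (2.5), the negative part of the integrand is integrable jointly in $u$ and the sample point. By (1.4), the integrand has mean $\beta(e^u)$. Fubini's theorem therefore yields
$$\int_0^\infty\beta(t)\frac{dt}t=E(U_J-V_J)=\frac1nE\sum_j(U_j-V_j),$$
and Lemma 1 applies.

For sharpness, let $f$ be the standard logistic density. Then $(\log f)''=-2f$ and $\int f^2=1/6$. Take $w=K_h$ nonrandom, with $K$ even and of compact support. As $h\to0$, Taylor's formula gives
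$$E(U_J-V_J)\sim\frac{h^2}6E\zeta^2,\qquad\delta\sim\frac h6E|\zeta|.$$
The ratio of the left side of (2.4) to $\delta^2$ tends to $6E\zeta^2/(E|\zeta|)^2$. This is arbitrarily close to 6 when $K$ is concentrated near $\pm1$. ∎

For a nonrandom kernel we may take $\mathcal K=\{w\}$. This recovers Yamato's theorem with no condition on $w$. The left side of (2.4) equals $\int(f-Ef_n)\log f$ whenever $f\log f$ and $(Ef_n)\log f$ are integrable.

For bandwidth selectors the theorem takes the following form. Here $\|H\|$ is the operator norm.

COROLLARY. *Let $w(\cdot;x)=K_{H(x)}$, where $H(x)$ is a Borel function with values in the invertible matrices and $H(x+a)=H(x)$. Then (2.4) holds in each of the following cases.*

(i) *$H(x)=h(x)I$ with $h>0$, and $K$ has an integrable radially nonincreasing majorant.*

(ii) *$H(x)$ is diagonal, and $\int K(z)\{\log^+K(z)+\log(1+|z|)\}\,dz<\infty$.*

(iii) *$K$ is as in* (ii), *and $E\log(\|H(X)\|^d/|\det H(X)|)<\infty$.*

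*In* (i) *and* (ii) *there is no condition on $f$, on $n$, or on the size of the bandwidths.*

PROOF. The Hardy–Littlewood maximal operator is bounded on $L_2$, and it dominates convolution with every radially nonincreasing probability density (Stein [14], Chapters I and III).

In case (i), write $K\le Ak$ with $k$ such a density. The family $\{k_{2^i}:i\text{ an integer}\}$ is regular. If $h\le2^i<2h$, then $K_h\le2^dAk_{2^i}$. So the infimum in (2.3) is at most $\log(2^dA)$.

In the other cases, let $c$ be the product of $d$ standard Cauchy densities. Let $\mathcal K$ consist of the $c_B$ with $B$ diagonal and its diagonal entries integer powers of 2. This family is regular, since its maximal operator is dominated by the composition of $d$ one-dimensional maximal operators. If $\|B^{-1}H\|\le1$, then
$$D(K_H\|c_B)=E\log\frac{K(\zeta)}{c(B^{-1}H\zeta)}-\log|\det B^{-1}H|\le C_K-\log|\det B^{-1}H|,$$
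because $-\log c(y)\le d\log\pi+2d\log(1+|y|)$. In case (ii), choose $|H_{ii}|\le B_{ii}<2|H_{ii}|$. In case (iii), choose $B=2^iI$ with $\|H\|\le2^i<2\|H\|$. In both cases (2.3) follows. ∎

Under a weak condition on $f$, no restriction on the kernel is needed.

THEOREM 2. *Suppose that*
$$E\log^+f(X_1)<\infty,\qquad E\{\log^-f(X_1)\}^{1/2}<\infty.\tag{2.6}$$
*Then for every $n$ and every common invariant kernel, $\beta(t)>0$ for some $t$. In particular, $f_n$ is biased at $f$.*

PROOF. Suppose $\beta\le0$ everywhere. Then $V_J$ is stochastically at least as large as $U_1$, and all $V_j$ are almost surely finite. Put $S=\sum_jU_j^-$ and $S'=\sum_jV_j^-$. We have
$$S'-S=\sum_j(U_j-V_j)+\sum_jV_j^+-\sum_jU_j^+,$$
and $E\sum_jV_j^+\ge E\sum_jU_j^+$. By Lemma 1 and (2.6), $S'-S$ has integrable negative part and mean at least $3n\delta^2$. Since $S'\wedge a-S\wedge a\ge-(S'-S)^-$, Fatou's lemma gives
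$$\liminf_{a\to\infty}E(S'\wedge a-S\wedge a)\ge3n\delta^2>0.\tag{2.7}$$

On the other hand,
$$E(S'\wedge a)\le\sum_jE(V_j^-\wedge a)\le\sum_jE(U_j^-\wedge a).$$
The difference $\sum_j(U_j^-\wedge a)-S\wedge a$ vanishes if $S\le a$. Otherwise it is at most the sum of the $U_j^-$ with a largest one omitted. Consequently
$$E(S'\wedge a-S\wedge a)\le E\Big[1_{\{S>a\}}\sum_{i<j}(U_i^-U_j^-)^{1/2}\Big].$$
The sum on the right is integrable, by independence and (2.6). The right side therefore tends to zero, contradicting (2.7). ∎

Condition (2.6) holds, for example, if $f$ is bounded and $E\{\log(1+|X_1|)\}^{1/2}<\infty$. To see this, use $\log^-f\le\log^-c+c/f$, with $c$ as above. We leave open whether unbiasedness is possible when (2.3) and (2.6) both fail.

## 3. Bias with variable kernels.

We return to (1.2), with no invariance assumed. The rule that chooses the kernels may even use knowledge of $f$. The *stable rank* of an invertible matrix is
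$$r(H)=\operatorname{tr}(HH^T)/\|H\|^2\in[1,d].$$

THEOREM 3. *Suppose that each $w_j(\cdot;x)$ has the form $K_H$, where $K$ is spherically symmetric and $r(H)\ge2$. Both $K$ and $H$ may depend on $j$ and $x$. Then for every $n$ and every density $f$ there is $\rho>0$ such that*
$$\int_{|y|\le\rho}Ef_n<\int_{|y|\le\rho}f.$$
*In particular, if $d\ge2$, every estimator (1.2) with spherically symmetric kernels is biased at every density.*

PROOF. The hypothesis forces $d\ge2$. Let $G(y)=\log(1+|y|^2)$, and let $\Theta$ be uniform on the unit sphere. Fix $a\in R^d$ and a matrix $B$ with $r(B)\ge2$, and put $\Sigma=BB^T$. With $y=a+Bv$, the Laplacian of $v\mapsto G(a+Bv)$ is
$$\frac{2\{\operatorname{tr}\Sigma+|y|^2\operatorname{tr}\Sigma-2y^T\Sigma y\}}{(1+|y|^2)^2}>0.$$
The mean value inequality for strictly subharmonic functions gives
$$EG(a+B\Theta)>G(a).\tag{3.1}$$

We also claim that, uniformly in $a$ and $B$,
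$$E\{G(a)-G(a+B\Theta)\}^+\le C_d.\tag{3.2}$$
This is trivial for $a=0$. Otherwise the positive part is at most $2\log^+(|a|/|a+B\Theta|)$. Projection on the direction of $a$ bounds its mean by $2E\log^-|1+b\Theta_1|$, where $b=|B^Ta|/|a|^2$.

For $\eta<1/2$, the event $|1+b\Theta_1|<\eta$ is empty unless $b>1/2$, and it then confines $\Theta_1$ to an interval of length at most $4\eta$. The density of $\Theta_1$ is at most a constant times $(1-t^2)^{-1/2}$. So the event has probability $O(\sqrt\eta)$, uniformly in $b$. Integration against $d\eta/\eta$ proves (3.2).

Given $(X,J)$, the law of $Z$ is a mixture of laws of vectors $B\Theta$ with $r(B)\ge2$. By (3.1) and (3.2), $G(Y)-G(X_J)$ has integrable negative part and positive mean. Fubini's theorem, applied as in Theorem 1, gives
$$\int_0^\infty\big[P\{G(Y)>u\}-P\{G(X_J)>u\}\big]\,du>0.$$
The integrand is therefore positive for some $u>0$, which is the assertion. ∎

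## 4. Unbiased kernel estimators.

A simple identity shows why the line is different. Let $f$ be the standard Cauchy density, with distribution function $F$, and let $0<z<1$. The two maps $x\mapsto x\pm z\sqrt{1+x^2}$ are increasing bijections of the line. The preimages $x_\pm$ of $y$ satisfy
$$(x-y)^2-z^2(1+x^2)=(1-z^2)(x-x_+)(x-x_-).$$
Put $x=i$ and take arguments. Since $\arg(i-y)=\pi F(y)$, we get $F(x_+)+F(x_-)=2F(y)$.

Hence the bandwidths $\sqrt{1+X_j^2}$, with any even kernel on $[-1,1]$, give an estimator unbiased at $f$. This is the ideal form of Abramson's estimator [1], [15], and we claim no novelty for the identity. It requires the true location and scale. To obtain an equivariant estimator we use a fixed point argument.

For $p,L,M>0$, let $\mathcal C(p,L,M)$ be the set of even densities $f$ on $R^d$ with $f\le L$ and $\int|y|^pf\le M$. We give it the topology of weak convergence of measures.

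LEMMA 2. *If $\mathcal C(p,L,M)$ is nonempty, every continuous map of it into itself has a fixed point. If densities $f^{(k)}\le L$ converge weakly to $f$, then for any fixed estimator (1.2), $E_{f^{(k)}}f_n$ converges weakly to $E_ff_n$.*

PROOF. The set is convex, tight and closed, so the Schauder–Tychonoff theorem applies.

The $n$-fold products of the $f^{(k)}$ converge weakly to that of $f$. They are tight and bounded by $L^n$. By Lusin's theorem, their integrals against every bounded Borel function converge. For bounded continuous $\psi$, apply this to $\int\psi f_n$, regarded as a function of the sample. ∎

We now define the estimator. Let $m(x)$ be the coordinatewise trimmed mean: each coordinate is $2\int_{1/4}^{3/4}Q_n(t)\,dt$, where $Q_n$ is the empirical quantile function of that coordinate. Let $\sigma(x)$ be the geometric mean of the distances $|x_i-x_j|$, $i<j$.

Given an invertible $H$, let $u$ be a unit eigenvector of $HH^T$ for its largest eigenvalue. For $v\ne0$, choose an orthogonal matrix $R(v)$, Borel in $v$ and depending only on the line through $v$, such that $R(v)u=\pm v/|v|$. Put $R(0)=I$, and
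$$H_j(x)=\varepsilon\{b\,\sigma(x)+|x_j-m(x)|\}\,R(x_j-m(x))\,H.\tag{4.1}$$
We disregard the null set on which $\sigma=0$. The rule is equivariant: $H_j(cx+a)=cH_j(x)$ for $c>0$. For $d=1$ we may take $R=H=1$.

THEOREM 4. *Let $K$ be a bounded spherically symmetric density with finite second moment, and let $r(H)<2$. For every sufficiently small $\varepsilon>0$ there is $n_0$ with the following property. For each $n\ge n_0$ there are $b>0$ and a bounded even density $f$ such that the estimator (1.2) with $w_j(\cdot;x)=K_{H_j(x)}$ is unbiased at $c^{-d}f((\cdot-a)/c)$ for all $a\in R^d$ and $c>0$.*

PROOF. *Choice of constants.* For all $v$ we have $\log|u+v|\le u\cdot v+|v|^2/2$. As $v\to0$,
$$\log|u+v|=u\cdot v+\tfrac12|v|^2-(u\cdot v)^2+o(|v|^2).$$
Since $E\zeta=0$, Fatou's lemma gives
$$\limsup_{\varepsilon\to0}\varepsilon^{-2}E\log|u+\varepsilon H\zeta|\le\frac{E|\zeta|^2}{2d}\|H\|^2\{r(H)-2\}<0.$$
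Fix $\varepsilon$ so small that $E\log|u+\varepsilon H\zeta|<0$. As $p\downarrow0$, $(t^p-1)/p$ decreases to $\log t$. Hence there is $p\in(0,1)$ with
$$\kappa=E|u+\varepsilon H\zeta|^p<1.$$
Put
$$A=E|\varepsilon H\zeta|^p,\qquad M=\frac{2+2A}{1-\kappa},\qquad L=2\|K_{\varepsilon H}\|_\infty.$$
The set $\mathcal C=\mathcal C(p,L,M)$ contains $K_{\varepsilon H}$.

*The scale statistic.* For $f\in\mathcal C$, put $\ell=\log|X_1-X_2|$. Then
$$Ee^{p\ell}\le2M,\qquad Ee^{-p\ell}\le1+L\int_{|y|\le1}|y|^{-p}dy<\infty.\tag{4.2}$$
By uniform integrability, $b(f)=\exp(-E\ell)$ is positive and continuous on $\mathcal C$.

Put $s=b(f)\sigma(X)$ and $k=\lfloor n/2\rfloor$. As in Hoeffding [7], $\log s$ is the average, over permutations of the sample, of means of $k$ independent copies of $\ell-E\ell$. By convexity, for each fixed real $t$,
$$Es^t\le\big(Ee^{t(\ell-E\ell)/k}\big)^k=\{1+O(k^{-2})\}^k\longrightarrow1.$$
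The estimate is uniform on $\mathcal C$, by (4.2).

*The location statistic.* Consider one coordinate, with quantile function $Q$. Let $\Delta_n$ be the supremum distance between its empirical and true distribution functions. Evenness gives $\int_{1/4}^{3/4}Q=0$. By Markov's inequality, $|Q|$ and $|Q_n|$ are bounded on $(1/4,3/4)$ by $N$, where
$$N^p=4M+\frac4n\sum_j|X_j|^p.$$
The integral $\int_{1/4}^{3/4}|Q_n-Q|$ is at most the area between the two distribution functions over $[-N,N]$. So this coordinate of $m(X)$ has absolute value at most $4N\Delta_n$.

Replacing $X_j$ by an independent copy changes $\Delta_n$ by at most $1/n$. Hence $E(|X_j|^p\Delta_n^p)\le ME(\Delta_n+1/n)^p$, and
$$E|m(X)|^p\le32\,dM\,E(\Delta_n+1/n)^p\longrightarrow0.$$
This is uniform on $\mathcal C$, because the law of $\Delta_n$ does not depend on $f$.

We can therefore choose $n_0$ so that, for $n\ge n_0$ and all $f\in\mathcal C$,
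$$Es^p\le2,\qquad Es^{-d}\le2,\qquad E|m(X)|^p\le1.\tag{4.3}$$

*The fixed point.* Fix $n\ge n_0$. Let $Tf$ be $E_ff_n$, computed with $b=b(f)$. It is even, since $K$ and $f$ are even and $H_j(-x)=H_j(x)$. By (4.3),
$$Tf\le\|K_{\varepsilon H}\|_\infty\,Es^{-d}\le L.$$
With $m=m(X)$, $v=X_J-m$ and $\zeta$ independent of $(X,J)$, we may write
$$Y=m+\{v+\varepsilon|v|R(v)H\zeta\}+\varepsilon sR(v)H\zeta.$$
Given $(X,J)$, the norm of the term in braces has the law of $|v|\,|u+\varepsilon H\zeta|$. Subadditivity of $|\cdot|^p$ gives
$$E(|Y|^p\mid X,J)\le\kappa|X_J|^p+2|m|^p+As^p.$$
Thus $\int|y|^p\,Tf\le\kappa M+2+2A=M$, and $T$ maps $\mathcal C$ into itself.

Changing $b$ to $b'$ multiplies each $H_j(x)$ by a factor between 1 and $b'/b$. Dilation is continuous in $L_1$, so the resulting change in $f_n$ tends to zero in $L_1$ as $b'\to b$, uniformly in the sample. Together with Lemma 2 and the continuity of $b(f)$, this shows that $T$ is continuous.

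Take a fixed point $f$, and fix the constant in (4.1) at $b=b(f)$. The resulting estimator is unbiased at $f$. By equivariance it is unbiased on the whole location-scale family. ∎

Theorems 3 and 4 together give a complete criterion for rotation invariant classes of bandwidth matrices.

COROLLARY. *Let $K$ be as in Theorem 4. Let $\mathcal H$ be a set of invertible matrices closed under $H\mapsto hRH$, for $h>0$ and orthogonal $R$. Consider the estimators (1.2) with kernels $K_{H_j(x)}$, $H_j(x)\in\mathcal H$. They are all biased, for every $n$ and at every density, if and only if $r(H)\ge2$ for all $H\in\mathcal H$. The same criterion holds if only location and scale equivariant rules are allowed.*

On the line, Theorem 4 shows that the kernel in section 2 must be common. We finally show that invariance is needed as well, for every sample size.

THEOREM 5. *Let $d=1$, and let $K$ be a bounded even density with finite variance. For every sufficiently small $\varepsilon>0$ and every $n\ge1$, the estimator with the common bandwidth*
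$$h(X)=\varepsilon\max\{1,\min_j|X_j|\}$$
*is unbiased at some bounded even density.*

PROOF. As $t\to0$,
$$\kappa(t)=E|1+t\zeta|^{1/2}=1-\tfrac18t^2E\zeta^2+o(t^2).$$
Take $\varepsilon$ such that $\kappa(t)<1$ on $(0,\varepsilon]$. Put $\mu=\min_j|X_j|$, $A=E|\varepsilon\zeta|^{1/2}$ and $c=\{1-\kappa(\varepsilon)\}/n$.

If $\mu\ge1$, then $h/|X_j|\le\varepsilon$ for all $j$, with equality at an index attaining $\mu$. If $\mu<1$, then $h=\varepsilon$. In both cases
$$E\big(|Y|^{1/2}-|X_J|^{1/2}\mid X\big)\le A+c-c\mu^{1/2}.\tag{4.4}$$

For $0<\eta\le1/2$, define $T_\eta f=(1-\eta)E_ff_n+\eta K_\varepsilon$, and put $L=\|K\|_\infty/\varepsilon$. The set $\mathcal C(1/2,L,(A+c)/\eta)$ contains $K_\varepsilon$, and by (4.4) the map $T_\eta$ sends it into itself. Lemma 2 gives a fixed point $f^{(\eta)}$.

Integrating $|y|^{1/2}$ in the fixed point equation and using (4.4), we find
$$0\le\eta\int|y|^{1/2}f^{(\eta)}\le A+c-(1-\eta)c\,E\mu^{1/2}.$$
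Under $f^{(\eta)}$ it follows that
$$P(|X_1|>t)^n=P(\mu>t)\le\frac{2(A+c)}{c\sqrt t}.$$
The family $f^{(\eta)}$ is therefore tight. Along a sequence $\eta\to0$ it converges weakly to an even density $f\le L$. By Lemma 2 we may pass to the limit in the fixed point equation, which gives $E_ff_n=f$. ∎
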